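# Optimal Noise Stabilization for Joint Support Recovery: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian measurements an iterative algorithm needs to recover the common support of $K$ sparse vectors observed with unequal noise levels. For fixed $K$, any noise covariance, any law of the nonzero rows that is bounded and bounded away from zero, and any growing sublinear sparsity, we obtain the threshold for exact recovery with its sharp constant. Above it, a version of simultaneous orthogonal matching pursuit (SOMP) weighted by its own residual succeeds without knowing the noise levels. Below it, every algorithm fails unless its number of products with the dictionary is proportional to the number of measurements.

For independent signs, we also find the threshold for recovering almost all of the support when $K$ grows and the noise levels are arbitrary. Finally, we compute the optimal weights of SOMP with noise stabilization (SOMP-NS), which answers a question of Determe, Louveaux, Jacques and Horlin. For their two signal models and subpolynomial sparsity, these weights attain the general threshold.

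## 1 Introduction

In the multiple measurement vector (MMV) model, $K$ signals of dimension $n$ share a support of size about $s$. Each signal is observed through the same $m$ linear measurements. SOMP [3] estimates the support by correlating the atoms of the dictionary with the $K$ residuals and summing the absolute correlations.

Measurement vectors often come from sensors of different quality. For this setting, Determe, Louveaux, Jacques and Horlin [1] proposed SOMP-NS, which gives the $k$-th vector a weight $q_k$.

### 1.1 Motivation & Objective

A conjectural sharpening of the bound in [1] suggests the weights $q_k=1/\sigma_k^2$, where $\sigma_k^2$ is the noise variance. The simulations in [1] confirm this rule when the signals are identical. With independent signs, the rule deteriorates as the support grows. The authors leave the explanation open and ask for an analysis in which both the signals and the noise are random.

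A larger question lies behind theirs. Weighting a greedy score is only one way to use the noise levels. What is the best performance of any iterative method, and does a weighting achieve it? Our objective is to answer both questions with exact constants.

### 1.2 Detailed contribution

The main result, Theorem 2, shows that the threshold for exact recovery is
$$m^*=2s\,\max\Big\{\beta^*\log\frac ns,\ \frac{(\sqrt{\log n}+\sqrt{\log s})^2}{\lambda}\Big\}.\tag{1}$$
The constant $\beta^*$ measures the interference between atoms, and $\lambda$ is the signal-to-noise ratio (SNR) of the weakest rows. Both are defined in (3). Above $m^*$, a greedy algorithm with a data-driven weight matrix succeeds in $O(\log m)$ iterations. Below $m^*$, no algorithm using at most $cm$ matrix-vector products succeeds, whatever it computes between the products.

Theorem 3 lets $K$ grow and allows arbitrary noise levels. Each measurement vector contributes an explicit amount of information. Recovery passes from almost no atom to almost every atom when the total reaches $\log(n/s)$. This includes regimes with $m\ll s$.

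Theorem 4 gives the threshold of SOMP-NS for every choice of weights when $s=n^{o(1)}$. In the notation of [1], where $\mu_X$ is the amplitude of the coefficients, the optimal weights are $1/\sigma_k^2$ for identical signals and $1/(\sigma_k^2+|S|\mu_X^2/m)$ for independent signs.

The second term of (1) is necessary for all algorithms. The first is proved necessary only for algorithms with a limited number of products, and we make no claim about all polynomial-time algorithms.

### 1.3 Related work

The analyses in [1, 2, 4] give sufficient conditions for SOMP and SOMP-NS. Sharp constants are known for particular methods, including a sufficient condition for OMP [5] and the threshold of the group Lasso [6]. The information-theoretic limit of the MMV model is found in [7] for fixed sparsity, and [8] gives a replica analysis for linear sparsity.

For $K=1$, polynomial-time exact recovery up to constant factors is obtained in [9]. The boundary $\sqrt{2\log n}+\sqrt{2\log s}$ is known in the Gaussian sequence model [10]. Takeuchi [11] finds the threshold at which the squared error of Bayesian message passing vanishes. His result concerns one algorithm and is the counterpart, for $K=1$, of the first term in (1). Exhaustive search recovers most of the support with fewer measurements [12]. Evidence that efficient algorithms cannot do so is given in [13, 14].

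Celentano, Montanari and Wu [15] bound the error of first order methods by that of a denoising problem. They consider proportional dimensions and a fixed number of iterations. We need such a comparison for sublinear sparsity, growing $K$ and the many iterations of a greedy method. Our proof uses Gaussian conditioning [16] and a truncated change of measure, an idea used for query lower bounds in [17].

Our algorithm combines the residual whitening of rank-aware pursuit [18] with the update of hard thresholding pursuit [19].

### 1.4 Outline

Sections 2 and 3 describe the model and the algorithms, and Section 4 recalls standard tools. Section 5 compares any algorithm with a denoiser. Sections 6 and 7 establish the thresholds for fixed and growing $K$. Section 8 returns to SOMP-NS.

### 1.5 Conventions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. The atoms $\phi_j$ are the columns of $\Phi$. For an index set $J$, $\Phi_J$ keeps the columns in $J$. For a matrix $X$ with $n$ rows, $X_J$ keeps the rows in $J$ and is padded with zeros when needed. The projector onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

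## 2 Signal model

### 2.1 Measurements and signals

We observe
$$Y=\Phi X+E\in\mathbb R^{m\times K},\tag{2}$$
where $\Phi$, $X$ and $E$ are independent. The entries of $\Phi\in\mathbb R^{m\times n}$ are i.i.d. $\mathcal N(0,1)$. The rows of $E$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

Row $j$ of $X$ is $v_j^{\mathrm T}/\sqrt s$. The $v_j$ are i.i.d. with law $(1-\rho)\delta_0+\rho\pi$, where $\rho=s/n$ and $\pi$ is a probability measure with compact support in $\mathbb R^K\setminus\{0\}$. The support of $X$ is $S=\{j:v_j\ne0\}$. Throughout,
$$s\to\infty,\qquad L:=\log(n/s)\to\infty .$$

### 2.2 Algorithms with few products

An *algorithm with $T$ products* receives $Y$ and makes $T$ adaptive requests of the form $\Phi b$ or $\Phi^{\mathrm T}u$. Its requests and its output are arbitrary measurable functions of what it has seen and of an independent random seed. It may know $s$, $\Sigma$ and $\pi$.

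One iteration of SOMP costs $K+1$ products, for any weights and any selection rule. Iterative thresholding, proximal gradient methods and message passing also cost $O(K)$ products per iteration. Since $m$ products reveal $\Phi$, a budget proportional to $m$ is the largest meaningful one.

### 2.3 The constants in the threshold

For a Borel set $A\subseteq\operatorname{supp}\pi$, let $C_A=\Sigma+\int_Avv^{\mathrm T}\,d\pi(v)$. We write $C_\pi$ when $A=\operatorname{supp}\pi$. Define
$$\beta^*=\sup_{\pi(A)>0}\ \inf_{v\in A}\frac1{v^{\mathrm T}C_A^{-1}v},\qquad \lambda=\min_{v\in\operatorname{supp}\pi}v^{\mathrm T}\Sigma^{-1}v .\tag{3}$$
The matrix $C_A$ is the covariance of the residual when the rows with values in $A$ are still undetected. Thus $\beta^*$ describes the set of remaining rows whose most visible member is hardest to see. Since $\Sigma\preceq C_A\preceq C_\pi$, we have $1/\lambda\le\beta^*<\infty$.

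## 3 Towards an optimally weighted greedy algorithm

### 3.1 SOMP-NS

Given a current support $S_t$, let $\hat X$ be the least squares fit supported on $S_t$, and let $R=Y-\Phi\hat X$. SOMP-NS starts from $S_0=\emptyset$. At each iteration it adds the atom maximizing $\|QR^{\mathrm T}\phi_j\|_1$, where $Q=\operatorname{diag}(q)$, $q\ge0$ and $q\neq0$.

### 3.2 SOMP with residual stabilization

The following variant recomputes a full weight matrix from the residual. It may add or remove several atoms at once.

**Algorithm 1 (SOMP-RS).** The inputs are $Y$, $\Phi$, $s$ and $\varepsilon$. Set $S_0=\emptyset$ and $t_0=\lceil\log m\rceil$. For $t=0,\dots,2t_0$:

1. Compute $\hat X$ and $R$ from $S_t$, and set $Q=(R^{\mathrm T}R)^{-1/2}$.
2. Form $H=\hat X+\Phi^{\mathrm T}R/m$, with rows $h_j^{\mathrm T}$.
3. Set $\tau_t=(2+\varepsilon)L$ if $t<t_0$, and $\tau_t=(2+\varepsilon)\log n$ otherwise.
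4. Set $S_{t+1}=\{j:m^2\|Qh_j\|^2>\tau_t\}$.

Return $S_{2t_0+1}$.

For $j\notin S_t$, the score in step 4 is the weighted SOMP score $\|QR^{\mathrm T}\phi_j\|^2$. The algorithm uses neither $\Sigma$ nor $\pi$. Multiplying (2) on the right by an invertible matrix changes neither its decisions nor the constants (3).

## 4 Technical background for the theoretical analysis

The following facts are standard; see [20] for the concentration and covering bounds.

### 4.1 Gaussian concentration

A standard Gaussian vector in $\mathbb R^a$ has norm above $\sqrt a+x$ with probability at most $e^{-x^2/2}$. For a standard Gaussian $m\times a$ matrix with $a\le m$, the same bound applies to each of the events
$$\sigma_{\max}>\sqrt m+\sqrt a+x,\qquad \sigma_{\min}<\sqrt m-\sqrt a-x.$$
If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\log\mathbb Ee^{\alpha(F-\mathbb EF)}\le\alpha^2\ell^2/2$.

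### 4.2 Gaussian densities

If $0\prec\Gamma\preceq\Gamma'$, the density of $\mathcal N(0,\Gamma)$ is at most $(\det\Gamma'/\det\Gamma)^{1/2}$ times that of $\mathcal N(0,\Gamma')$.

For small $\Delta$, the likelihood ratio of $\mathcal N(0,I+\Delta)$ to $\mathcal N(0,I)$ has $r$-th moment
$$\det(I+\Delta)^{-(r-1)/2}\det(I-(r-1)\Delta)^{-1/2}.$$
For fixed $r$, this tends to one as $\|\Delta\|_{\mathrm F}\to0$, uniformly in the dimension.

### 4.3 Counting

A ball or sphere of radius $r$ in $\mathbb R^a$ has a $\delta$-net of size at most $(1+2r/\delta)^a$. At most $(2e(1+r/a))^a$ points of $\mathbb Z^a$ have $\ell_1$ norm at most $r$.

## 5 General theoretical results

In this section, $X$ may have any law. For a subspace $V\subseteq\mathbb R^n$, define
$$C(V)=\Sigma+X^{\mathrm T}P_V^\perp X,\qquad \Gamma(V)=P_V^\perp-P_V^\perp X\,C(V)^{-1}X^{\mathrm T}P_V^\perp .$$
Given $X$, the matrix $\Gamma(V)$ is the covariance of a row of $\Phi$ conditioned on its projection onto $V$ and on the corresponding row of $Y$. On $V^\perp$, it is at most the identity and has determinant $\det\Sigma/\det C(V)$.

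### 5.1 Distribution of the products

Fix the seed, and assume $N:=T+K<m$. We organize the algorithm in $N$ rounds. They maintain subspaces $U_t\subseteq\mathbb R^m$ and $V_t\subseteq\mathbb R^n$, initially zero, such that $\Phi^{\mathrm T}$ is known on $U_t$ and $\Phi V_t\subseteq U_t$. Round $t$ adds a unit vector $u_t\perp U_{t-1}$ to $U_{t-1}$ and reveals $g_t=P_{V_t}^\perp\Phi^{\mathrm T}u_t$. There are three kinds of rounds.

- In the first $K$ rounds, $V_t=\{0\}$ and the $u_t$ form an orthonormal basis of $\operatorname{span}Y$.
- In a *left round*, the algorithm chooses $u_t$, and $V_t=V_{t-1}$.
- In a *right round*, it adds a unit vector $b\perp V_{t-1}$ to $V_{t-1}$ and receives $w_t=P_{U_{t-1}}^\perp\Phi b$. We then take $u_t=w_t/\|w_t\|$, so that $\Phi^{\mathrm T}u_t=\|w_t\|b+g_t$.

Any request can be answered in one round, applied to its component orthogonal to $U_{t-1}$ or $V_{t-1}$. If that component vanishes, we use an arbitrary left round. The *history* consists of $Y$ and the successive $w_t$ and $g_t$.

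**Lemma 1.1 (Distribution of the history).** *Let $\Sigma=I$ and condition on $X$. The rows of $Y$ are i.i.d. $\mathcal N(0,C(0))$. Given everything revealed before them,*
$$w_t\sim\mathcal N(0,\theta_tP_{U_{t-1}}^\perp),\qquad g_t\sim\mathcal N(P_{V_t}^\perp Xa_t,\Gamma(V_t)).$$
*Here $\theta_t=\det C(V_t)/\det C(V_{t-1})$, and $a_t\in\mathbb R^K$ is a function of $X$ and of the history preceding $g_t$. In left rounds $a_t=0$. In the first $K$ rounds and in right rounds, respectively,*
$$\sum_{t\le K}a_ta_t^{\mathrm T}=C(0)^{-1}Y^{\mathrm T}YC(0)^{-1},\qquad a_ta_t^{\mathrm T}=\frac{\|w_t\|^2}{\theta_t}\big(C(V_t)^{-1}-C(V_{t-1})^{-1}\big).\tag{4}$$

*Proof.* We also prove by induction that, for $t\ge K$, the rows of $P_{U_t}^\perp\Phi$ in an orthonormal basis of $U_t^\perp$ are i.i.d. $\mathcal N(0,\Gamma(V_t))$ given the history.

Given $Y$, the matrix $\Phi-YC(0)^{-1}X^{\mathrm T}$ has i.i.d. $\mathcal N(0,\Gamma(0))$ rows. Rotation invariance gives the claims for the first $K$ rounds, with $a_t=C(0)^{-1}Y^{\mathrm T}u_t$. A left round simply reveals one of the remaining rows.

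In a right round, write $C=C(V_{t-1})$, $\Gamma=\Gamma(V_{t-1})$ and $x=X^{\mathrm T}b$. Then $C(V_t)=C-xx^{\mathrm T}$, so
$$b^{\mathrm T}\Gamma b=1-x^{\mathrm T}C^{-1}x=\theta_t.$$
This gives the law of $w_t$.

Each remaining row $\varphi$ equals $(b^{\mathrm T}\varphi)\Gamma b/\theta_t$ plus an independent $\mathcal N(0,\Gamma(V_t))$ vector. Rotate the rows so that the first corresponds to $u_t$. The others then have mean zero, and the first has mean $\|w_t\|\Gamma b/\theta_t$. Since $P_{V_t}^\perp\Gamma b=-P_{V_t}^\perp XC^{-1}x$, we may take $a_t=-\|w_t\|C^{-1}x/\theta_t$. The Sherman–Morrison formula gives (4). ∎

### 5.2 Comparison with a denoiser

The terms in (4) telescope. All the products together therefore observe $X$ with a precision of about $mC(V_t)^{-1}$, however many there are. The parameters $C(0)$, $\theta_t$ and $a_t$ also depend on $X$. We remove this dependence by guessing them on a grid.

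**Theorem 1 (Reduction to denoising).** *Let $B\succ0$ and $\kappa\ge1$. Let $\mathcal G$ be an event determined by $X$ on which $B\preceq C(0)\preceq\kappa\Sigma$. Let $0<\gamma\le1/2$, $N=T+K\le\gamma^2m/4$ and $d\ge T$. Put*
$$Z=X+W\Omega^{-1/2},\qquad \Omega=(1+2\gamma)^2mB^{-1},$$
*where $W$ is an independent standard Gaussian matrix. Suppose that $\mathbb P[\mathcal G,\ C(V)\not\succeq B]\le p$ for every subspace $V$ of dimension at most $d$ computed from $Z$ and an independent seed.*

*Then every algorithm with $T$ products that returns a subspace $\hat V$ of dimension at most $d$ satisfies*
$$\mathbb P[\mathcal G,\ C(\hat V)\not\succeq B]\le\Big(\frac{\kappa Km}N\Big)^{c_0NK}p+Ne^{-\gamma^2m/8},\tag{5}$$
*where $c_0$ is an absolute constant.*

*Proof.* We may assume $\Sigma=I$. By Lemma 1.1 and Section 4.1, outside an event of probability $Ne^{-\gamma^2m/8}$,
$$Y^{\mathrm T}Y\preceq(1+\gamma)^2mC(0),\qquad \|w_i\|^2\le(1+\gamma)^2m\theta_i\ \text{ in all right rounds}.\tag{6}$$
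Set $V_{N+1}=\hat V$. On the event in (5), some $t\in\{K,\dots,N\}$ has $C(V_t)\succeq B$ and $C(V_{t+1})\not\succeq B$. Fix $t$. Let $\mathcal B_t$ be the event that these two conditions and $\mathcal G$ hold, and that (6) holds up to round $t$. It is determined by $X$ and the history up to round $t$, because this history determines $V_{t+1}$.

Write $\mathsf A=(a_1,\dots,a_t)$. On $\mathcal B_t$, (4) and (6) give
$$\mathsf A\mathsf A^{\mathrm T}\preceq(1+\gamma)^2mC(V_t)^{-1}.\tag{7}$$

*Rounding.* Given $X$, the density $f_X$ of the history is the product of the Gaussian densities of Lemma 1.1. The reference measure is Lebesgue measure on each successive subspace and does not depend on $X$. At each point of $\mathcal B_t$, we bound the factors as follows.

1. Round the entries of $C(0)$ to the nearest multiple of $1/(Km)$ and add $I/(2m)$. The result $\bar C$ satisfies $C(0)\preceq\bar C\preceq(1+1/m)C(0)$. By Section 4.2, replacing $C(0)$ by $\bar C$ in the density of $Y$ costs a factor of at most $e^{K/2}$.
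2. Let $l_i=\lfloor m\log(1/\theta_i)\rfloor\ge0$. Replacing $\theta_i$ by $e^{-l_i/m}$ in the density of $w_i$ costs at most $e^{1/2}$. Since $\prod_i\theta_i\ge\kappa^{-K}$, we have $\sum_il_i\le mK\log\kappa$.
3. Replacing $\Gamma(V_i)$ by $P_{V_i}^\perp$ in the density of $g_i$ costs at most $\kappa^{K/2}$.
4. Put $r_i=g_i-P_{V_i}^\perp Xa_i\in V_i^\perp$. Round each coordinate of $a_i$ to an adjacent multiple of $(\kappa K)^{-1/2}$, in the direction given by the sign of the same coordinate of $X^{\mathrm T}r_i$. The result $\bar a_i$ satisfies $r_i^{\mathrm T}X(\bar a_i-a_i)\ge0$ and $\|X(\bar a_i-a_i)\|\le1$. Hence $\|g_i-P_{V_i}^\perp X\bar a_i\|^2\le\|r_i\|^2+1$, and replacing $a_i$ by $\bar a_i$ costs at most $e^{1/2}$.

We have $\|\bar{\mathsf A}-\mathsf A\|\le\sqrt{N/\kappa}$. Combining this with (7), $C(V_t)\succeq B$, $C(V_t)\succeq I$ and $B\preceq\kappa I$ gives
$$\bar{\mathsf A}\bar{\mathsf A}^{\mathrm T}\preceq\Omega,\qquad\|\bar{\mathsf A}\|\le2\sqrt m.\tag{8}$$
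Call each triple $\ell=(\bar C,(l_i),\bar{\mathsf A})$ that arises in this way a *label*. Let $f_X^\ell$ be the product of the modified densities, with the label held fixed. We have shown that on $\mathcal B_t$,
$$f_X\le e^{3N/2}\kappa^{NK/2}\sum_\ell f_X^\ell .\tag{9}$$

*Simulation.* For a fixed label, a history with density $f_X^\ell$ can be generated from $Z$ alone. Draw $Y$ and the $w_i$ from their modified laws, which do not involve $X$. With an independent standard Gaussian matrix $W'$, form
$$Z\bar{\mathsf A}+W'(I-\bar{\mathsf A}^{\mathrm T}\Omega^{-1}\bar{\mathsf A})^{1/2}.$$
The square root exists by (8), and this matrix equals $X\bar{\mathsf A}$ plus standard Gaussian noise. Take $g_i$ to be the projection of its $i$-th column onto $V_i^\perp$. The subspace $V_{t+1}$ is then computed from $Z$ and a seed. Thus $\mathcal B_t$ has probability at most $p$ under each label.

*Counting.* Put $r=\kappa Km/N\ge16$. By (8), the entries of the integer matrix $\sqrt{\kappa K}\,\bar{\mathsf A}$ have absolute sum at most $2NK\sqrt r$. Section 4.3 bounds the number of labels by
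$$(2\kappa Km+2)^{K^2}\,\big(2e(1+r)\big)^N\,\big(2e(1+2\sqrt r)\big)^{NK}.$$
The function $x\log(\kappa Km/x)$ increases on $[K,N]$, so $K\log(\kappa m)\le N\log r$. The number of labels is therefore $r^{O(NK)}$. Integrating (9) over $\mathcal B_t$ and summing over $t$ proves (5). ∎

## 6 Theoretical analysis for random sparse signals

We return to the signal model of Section 2. The first two lemmas give the obstructions behind the two terms of (1). The third describes one iteration of SOMP-RS.

### 6.1 Rows that a denoiser cannot find

Theorem 1 is useful only if $p$ is exponentially small in $sL$. Let $\Lambda_v$ be the likelihood ratio of row $j$ of $Z$ under $v_j=v$ against $v_j=0$. Write $\mathbb E_0$ for expectation under $v_j=0$, and put $\Lambda_A=\int_A\Lambda_v\,d\pi(v)$.

**Lemma 2.1 (A large deviation bound for denoising).** *Fix $\alpha,\delta\in(0,1)$ and $\mu,\zeta>0$. There is $c_1>0$, depending only on these constants, such that the following holds for large $L$. Suppose that*
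$$\mathbb E_0\Lambda_A^{1+\alpha}\le\rho^{-\alpha(1-\delta)},\tag{10}$$
*and that $z\in\mathbb R^K$ satisfies $|z^{\mathrm T}v|\le\mu$ on $A$. Then every subspace $V$ of dimension at most $c_1sL$ computed from $Z$ and a seed satisfies*
$$\mathbb P\Big[\|Xz\|\le\mu,\ \ \|P_V^\perp Xz\|^2\le\frac1s\sum_{j:v_j\in A}(z^{\mathrm T}v_j)^2-\zeta\Big]\le e^{-c_1sL}.$$

*Proof.* Fix the seed. For a single estimator $\hat x(Z)\in\mathbb R^n$, put
$$G=\sum_{j:v_j\in A}(z^{\mathrm T}v_j)^2-s\|Xz-\hat x\|^2,\qquad \omega=\frac{\alpha\delta L}{4\mu^2}.$$
On $A$, we have $(z^{\mathrm T}v)^2-(z^{\mathrm T}v-x)^2\le\min(\mu^2,2\mu|x|)$. Since the $v_j$ are independent given $Z$,
$$\mathbb Ee^{\omega G}\le\big(\rho+\mathbb E_0\sup_x\psi(x)\big)^n,\qquad \psi(x)=e^{-\omega x^2}+\rho\Lambda_Ae^{\omega\min(\mu^2,2\mu|x|)} .$$
The additive $\rho$ accounts for the nonzero values outside $A$.

Suppose first that $\rho\Lambda_A\le\rho^{\delta/2}$. If $|x|\le1/(2\omega\mu)$, then $\psi(x)\le1+e\rho\Lambda_A$. Otherwise, $\psi(x)\le e^{-1/(\alpha\delta L)}+e^{-\delta L/4}\le1$ for large $L$.

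In the remaining case, we use $\psi\le1+\rho^{1-\alpha\delta/4}\Lambda_A$. By (10),
$$\mathbb E_0\big[\Lambda_A\mathbf 1\{\rho\Lambda_A>\rho^{\delta/2}\}\big]\le\rho^{\alpha\delta/2}.$$
Altogether $\mathbb Ee^{\omega G}\le(1+5\rho)^n$, so $\mathbb P[G\ge\zeta s/2]\le e^{5s-\omega\zeta s/2}$.

Now take a $\sqrt{\zeta/2}$-net of the ball of radius $\mu$ in $V$. It is a list of at most $(1+2\mu\sqrt{2/\zeta})^{c_1sL}$ estimators. On the event of the lemma, the one closest to $P_VXz$ has $G\ge\zeta s/2$ by Pythagoras' theorem. A union bound concludes the proof for small $c_1$. ∎

In the rest of this section, $K$, $\Sigma$ and $\pi$ are fixed, and so is $\varepsilon\in(0,1)$. By the invariance noted in Section 3.2, we take $\Sigma=I$ in the lemmas and proofs.

### 6.2 The limit imposed by the noise

**Lemma 2.2 (A bound for all decoders).** *If $m\le2(1-\varepsilon)s(\sqrt{\log n}+\sqrt{\log s})^2/\lambda$, then $\mathbb P[\hat S=S]\to0$ for every estimator $\hat S(Y,\Phi)$.*

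*Proof.* A decoder may discard measurements, so we take $m$ to be the integer part of the bound. Then $\log n=o(m)$.

Let $b_j=\mathbf 1\{j\in S\}$, and let $p_j$ be its conditional law given $Y$, $\Phi$ and $(v_i)_{i\ne j}$. Put $r_j=p_j(1-b_j)/p_j(b_j)$. Conditioning gives
$$\mathbb E[r_j\mathbf 1\{\hat S=S\}]=\mathbb P[\hat S\triangle S=\{j\}].$$
These probabilities sum to at most one. It therefore suffices to show that the number of indices with $r_j\ge1$ tends to infinity.

The law $p_j$ is a function of $\|\phi_j\|$ and of
$$z_j=\|\phi_j\|v_j/\sqrt s+E^{\mathrm T}\phi_j/\|\phi_j\|.$$
Given $E$, the events $\{r_j\ge1\}$ are thus independent and equally likely. Each contains the event that the maximum a posteriori test for $b_j$ errs.

Given $E$, the second term of $z_j$ is independent of $\|\phi_j\|$. Its density $\varphi(z)$ is proportional to $(1-z^{\mathrm T}(E^{\mathrm T}E)^{-1}z)_+^{(m-K-2)/2}$. Since $E^{\mathrm T}E/m\to I$, we have $\varphi(z)\ge c\,e^{-(1+o(1))\|z\|^2/2}$ for $\|z\|^2=O(\log n)$. The conditional error probability of any test based on $(\|\phi_j\|,z_j)$ is at least
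$$\mathbb E_x\int\min\{(1-\rho)\varphi(z),\ \rho\,\varphi(z-x)\}\,dz,\qquad x=\|\phi_j\|v/\sqrt s,\quad v\sim\pi .$$

With probability bounded below, $\|\phi_j\|^2\le m$ and $\|v\|^2\le(1+\varepsilon/2)\lambda$. Some point of the segment $[0,x]$ is then within $\sqrt{(2-\varepsilon)\log n}$ of $0$ and within $\sqrt{(2-\varepsilon)\log s}$ of $x$. Integrating over the unit ball around it shows that $n\,\mathbb P[r_j\ge1\mid E]\ge s^{\varepsilon/3}$ w.h.p. The binomial count therefore tends to infinity. ∎

### 6.3 One iteration of SOMP-RS

Assume $m\ge m^*$, and define
$$f=\lceil s/\sqrt L\rceil,\qquad\nu=\sqrt{fL/m}.$$
Then $f=o(s)$, $s=o(fL)$, $\nu\to0$ and $\log\binom nf\le(1+o(1))fL$. Call $S_t$ *admissible* if $|S_t\setminus S|\le f$. Write $M=S\setminus S_t$ and $C^{(t)}=I+X_M^{\mathrm T}X_M$.

**Lemma 2.3 (Uniform control of an iteration).** *W.h.p., uniformly over all $J\supseteq S$ with $|J\setminus S|\le2f$,*
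$$\big\|(\Phi_J,E)^{\mathrm T}(\Phi_J,E)/m-I\big\|=O(\nu).\tag{11}$$
*Moreover, uniformly over all admissible $S_t$ and all $F\subseteq S^c$ with $|F|=f$,*
$$R^{\mathrm T}R/m=C^{(t)}+O(\nu),\qquad\|H_S-X_S\|_{\mathrm F}=O(\nu),\qquad m^2\|H_FQ\|_{\mathrm F}^2\le(2+o(1))fL.\tag{12}$$
*Consequently, every iterate of SOMP-RS is admissible.*

*Proof.* W.h.p. $|S|\le2s$, so $\|X\|=O(1)$. Equation (11) follows from Section 4.1 with $x=3\sqrt{fL}$ and a union bound over the sets $J\setminus S$ of size $2f$.

For $M\subseteq S$, put $Y^M=\Phi_MX_M+E$. Given $X$, this matrix is independent of $\Phi_F$. The left side of
$$\big\|\Phi_F^{\mathrm T}Y^M\big((Y^M)^{\mathrm T}Y^M\big)^{-1/2}\big\|_{\mathrm F}^2\le(2+o(1))fL\tag{13}$$
is therefore $\chi^2_{fK}$. There are at most $4^s\binom nf\le e^{(1+o(1))fL}$ pairs $(M,F)$, so (13) holds for all of them w.h.p.

Let $\Delta=\hat X-X_{S_t}$, whose nonzero block is $\Phi_{S_t}^+Y^M$. The sets $S_t$ and $M$ are disjoint, so (11) gives $\|\Delta\|_{\mathrm F}=O(\nu)$. Furthermore,
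$$R=Y^M-\Phi\Delta,\qquad H=X_{S_t}+\Phi^{\mathrm T}Y^M/m+(I-\Phi^{\mathrm T}\Phi/m)\Delta .$$
By (11), both $R^{\mathrm T}R/m$ and $(Y^M)^{\mathrm T}Y^M/m$ equal $C^{(t)}+O(\nu)$. Likewise, $H_S=X_S+O(\nu)$ and $H_F=\Phi_F^{\mathrm T}Y^M/m+O(\nu^2)$. The last error contributes $O(\nu^2\sqrt m)=o(\sqrt{fL})$ to $m\|H_FQ\|_{\mathrm F}$. Together with (13), this proves (12).

Since $\tau_t\ge(2+\varepsilon)L$, the last bound in (12) prevents $f$ wrong atoms from passing the test in step 4. ∎

### 6.4 Full recovery of the support

**Theorem 2 (The threshold for exact recovery).** *Fix $K$, $\Sigma$, $\pi$ and $\varepsilon\in(0,1)$, and let $m^*$ be given by (1). There is $c>0$ such that:*

1. *If $m\ge(1+\varepsilon)m^*$, then w.h.p. SOMP-RS returns $S$ and uses $o(m)$ products.*
2. *If $m\le(1-\varepsilon)m^*$, then every algorithm with at most $cm$ products returns $S$ with probability tending to zero.*

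*Proof of the first claim.* We treat the two values of $\tau_t$ in turn.

*First phase.* Put $\beta=(1+\varepsilon/4)\beta^*$ and define
$$A_0=\operatorname{supp}\pi,\qquad A_{i+1}=\{v\in A_0:\beta\,v^{\mathrm T}C_{A_i}^{-1}v\le1\}.$$
These sets decrease. On their intersection $A_\infty$, we have $\beta v^{\mathrm T}C_{A_\infty}^{-1}v\le1$. Since $\beta>\beta^*$, this forces $\pi(A_\infty)=0$, so $C_{A_i}\to I$.

We claim that, for each fixed $i$, $C^{(t)}\preceq C_{A_i}+o(1)I$ uniformly over $i\le t\le t_0$. For $i=0$, this is the law of large numbers. Suppose it holds for $i$, and let $i\le t<t_0$. By (12), all but $O(\nu s)$ atoms of $S$ satisfy $\|\sqrt s\,h_j-v_j\|\le\sqrt\nu$. Those with $v_j\notin A_{i+1}$ have score at least
$$\frac ms\Big(\frac1\beta-o(1)\Big)>(2+\varepsilon)L,$$
so they are selected. The law of large numbers then gives the claim for $i+1$. Hence $C^{(t_0)}\to I$.

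*Second phase.* Let $X^\circ$ and $H^\circ$ be the values of $\hat X$ and $H$ computed from the true support. On $S$, we have $H^\circ_S=X_S+\Phi_S^+E$. Off $S$, we have $h_j^\circ=E^{\mathrm T}(I-\Phi_S\Phi_S^+)\phi_j/m$. In both cases the error in a row is conditionally Gaussian with covariance at most $(1+o(1))I/m$. Hence, w.h.p.,
$$\max_{j\in S}m\Big\|h_j^\circ-\frac{v_j}{\sqrt s}\Big\|^2\le(2+o(1))\log s,\qquad\max_{j\notin S}m\|h_j^\circ\|^2\le(2+o(1))\log n.\tag{14}$$
The second term of (1) now gives $m\|h_j^\circ\|^2\ge(2+2\varepsilon)\log n$ for all $j\in S$.

The level $(2+\varepsilon)\log n$ thus separates the rows of $H^\circ$ with a constant relative margin. If $t\ge t_0$ and $C^{(t)}=I+o(1)$, every $j\in S\triangle S_{t+1}$ therefore satisfies
$$\|h_j-h_j^\circ\|\ge c_\varepsilon\max\big\{\|h_j^\circ\|,\sqrt{(\log n)/m}\big\}\tag{15}$$
for a constant $c_\varepsilon>0$.

Put $d_t=\|H^\circ_{S\triangle S_t}\|_{\mathrm F}$ and $J=S\cup S_t\cup S_{t+1}$. Since $H-H^\circ=(I-\Phi^{\mathrm T}\Phi/m)(\hat X-X^\circ)$, (11) gives
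$$\|(H-H^\circ)_J\|_{\mathrm F}\le O(\nu)\|\hat X-X^\circ\|_{\mathrm F}.$$
Also $\hat X=H_{S_t}$ and $X^\circ=H^\circ_S$, so $\|\hat X-X^\circ\|_{\mathrm F}\le\|(H-H^\circ)_J\|_{\mathrm F}+d_t$. It follows that
$$\|(H-H^\circ)_J\|_{\mathrm F}\le O(\nu)d_t.\tag{16}$$
By (15) and (16), $d_{t+1}\le d_t/e$.

Applying (12) to the true support shows that $d_t=\|X_{S\setminus S_t}\|_{\mathrm F}+O(\nu)$. Hence $d_{t_0}=o(1)$, and the condition $C^{(t)}=I+o(1)$ persists by induction. We obtain $d_{2t_0}\le1/m$. At $t=2t_0$, (15) and (16) then force $S_{2t_0+1}=S$.

The algorithm retrieves $O(s+f\log m)$ atoms and computes $O(\log m)$ correlations. Since $m\ge2s(\log n)/\lambda$, we have $s\log m=O(m)$. The total is $o(m)$.

*Proof of the second claim.* By Lemma 2.2 and passage to subsequences, we may assume $m\to\infty$ and $m\le2(1-\varepsilon)\beta^*sL$. By (3), there is a fixed set $A$ with $\pi(A)>0$ on which
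$$(m/s)\,v^{\mathrm T}C_A^{-1}v\le(2-\varepsilon)L.$$
Take $B=(1-\gamma)C_A$, with $\gamma$ small enough that $I\not\succeq B$. We have
$$\mathbb E_0\Lambda_v^{1+\alpha}=\exp\big(\alpha(1+\alpha)v^{\mathrm T}\Omega v/(2s)\big).$$
For small $\alpha$ and $\gamma$, Minkowski's inequality therefore gives (10) with $\delta=\varepsilon/4$.

Let $\hat C_A=I+s^{-1}\sum_{v_j\in A}v_jv_j^{\mathrm T}$. Let $\mathcal G$ be the event that $|S|\le2s$ and $\hat C_A\succeq(1-\gamma/2)C_A$. It holds w.h.p. and implies $B\preceq C(0)\preceq\kappa I$ for a constant $\kappa$.

On $\mathcal G$, the condition $C(V)\not\succeq B$ implies $z^{\mathrm T}(\hat C_A-C(V))z>\gamma/2$ for some unit vector $z$. These matrices are bounded, so the same holds with $\gamma/4$ for some $z$ in a fixed finite net. Lemma 2.1 gives $p\le e^{-c_2sL}$ for all $d\le c_2sL$, with a constant $c_2>0$.

Take $d=\max(T,2s)$. If $T\le cm$, the prefactor in (5) is $\exp(O(c\log(1/c))\,sL)$. For small $c$, the right side of (5) tends to zero. Apply this to the coordinate subspace $\hat V=\mathbb R^{\hat S}$, replaced by $\{0\}$ if $|\hat S|>2s$. On $\mathcal G$, exact recovery would give $C(\hat V)=I\not\succeq B$. Its probability therefore tends to zero. ∎

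Knowing $\Sigma$ and $\pi$ thus brings no gain at first order. Moreover, the costs of interference and noise combine through a maximum rather than a sum.

## 7 Theoretical analysis for increasing values of $K$

We now take $\pi$ uniform on $\{-1,1\}^K$ and $\Sigma=\operatorname{diag}(\sigma_k^2)$. Both $K$ and the $\sigma_k>0$ may vary with $n$. For $\xi\sim\mathcal N(0,1)$, define
$$\ell(\eta)=\log\cosh(\eta+\sqrt\eta\,\xi)-\eta/2,\qquad D(\eta)=\mathbb E\,\ell(\eta).$$
The variable $\ell(\eta)$ is the log-likelihood ratio for the presence of a random sign at SNR $\eta$, when the sign is present.

**Lemma 3.1 (Contribution of one measurement vector).** *The function $\log D(e^x)$ is uniformly continuous on $\mathbb R$. There are absolute constants $\alpha_0,c_3>0$ such that, for $|\alpha|\le\alpha_0$ and all $\eta>0$,*
$$\log\mathbb Ee^{\alpha\ell(\eta)}\le(\alpha+c_3\alpha^2)D(\eta).$$

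*Proof.* The function $D$ is continuous, and it is positive because it is a Kullback–Leibler divergence. Expanding $\log\cosh$ gives $D(\eta)\sim\eta^2/4$ at zero and $D(\eta)\sim\eta/2$ at infinity. This proves the first claim and shows that $D(\eta)\asymp\min(\eta,\eta^2)$.

For $\eta\ge1$, $\ell$ is $\sqrt\eta$-Lipschitz in $\xi$, and Section 4.1 applies. For $\eta\le1$, we have $|\ell|\le\eta(2+\xi^2)$. Expanding the exponential then gives $\mathbb Ee^{\alpha(\ell-D)}\le1+O(\alpha^2\eta^2)$ for small $|\alpha|$. ∎

**Theorem 3 (The threshold for arbitrary noise levels).** *Assume $K^2=o(\min(m,s))$, fix $\varepsilon\in(0,1)$, and put*
$$q_k=\frac1{1+\sigma_k^2},\qquad\mathcal I=\sum_{k=1}^KD\Big(\frac{mq_k}s\Big),\qquad\kappa=1+\frac2{\min_k\sigma_k^2}.$$

1. *If $\mathcal I\ge(1+\varepsilon)L$, the $s$ atoms with the largest scores $\sum_k\log\cosh(q_k\langle\phi_j,y_k\rangle/\sqrt s)$ form a set $\hat S$ with $|\hat S\triangle S|=o(s)$. Here $y_k$ is the $k$-th column of $Y$.*
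2. *If $\mathcal I\le(1-\varepsilon)L$, $T=o(m)$ and $(T+K)K\log(\kappa m)=o(sL)$, then every algorithm with $T$ products that returns at most $2s$ atoms finds only $o(s)$ atoms of $S$.*

*Proof of the first claim.* Let $h_j=Y^{\mathrm T}\phi_j/m$. Call $\mathcal N(v_j/\sqrt s,C_\pi/m)$ its *ideal law*, where $C_\pi=\Sigma+I$. After subtracting the constant $\sum_kmq_k/(2s)$, the score is the log-likelihood ratio of $v_j\sim\pi$ against $v_j=0$ under the ideal law. We compare it with the level $(1+\varepsilon/2)L$. Second moments give
$$\|X^{\mathrm T}X-I\|_{\mathrm F}\to0,\qquad\|C_\pi^{-1/2}(Y^{\mathrm T}Y/m)C_\pi^{-1/2}-I\|_{\mathrm F}\to0.\tag{17}$$

For $j\notin S$, the law of $h_j$ given $(X,Y)$ is $\mathcal N(0,Y^{\mathrm T}Y/m^2)$. Under the ideal law, Markov's inequality bounds the probability of exceeding the level by $\rho^{1+\varepsilon/2}$. By (17), Section 4.2 and Hölder's inequality with a large fixed exponent, the actual conditional probability is $o(\rho)$.

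For $j\in S$, put $\chi=\|\phi_j\|^2/m$. Given $(X,\phi_j)$, the law of $h_j$ is
$$\mathcal N\big(\chi v_j/\sqrt s,\ \chi(\Sigma+X^{\mathrm T}X-v_jv_j^{\mathrm T}/s)/m\big).$$
Its Kullback–Leibler divergence from the ideal law is $O(K/m+K^2/s)$ in probability, so their total variation distance tends to zero. Under the ideal law, the score is a sum of independent variables $\ell(mq_k/s)$. By Lemma 3.1 with a small negative $\alpha$, it exceeds the level w.h.p.

The set of atoms above the level thus differs from $S$ in $o(s)$ places. It is nested with $\hat S$, and their sizes differ by $o(s)$.

*Proof of the second claim.* Take $B=\Sigma+(1-\gamma)I$ with $\gamma$ small. The SNR of a nonzero entry in column $k$ of $Z$ is $(1+O(\gamma))mq_k/s$. For small $\gamma$ and $\alpha$, Lemma 3.1 gives (10) with $\delta=\varepsilon/4$ for $A=\operatorname{supp}\pi$, and hence for every $A$.

Fix a $(\gamma/16)$-net of the unit sphere of $\mathbb R^K$, of size $e^{O(K)}$. For $z$ in the net, let $A_z=\{v\in\{-1,1\}^K:|z^{\mathrm T}v|\le\mu\}$ with $\mu^2=24/\gamma$. Since $\int(z^{\mathrm T}v)^4d\pi\le3$, we have $\int_{A_z}(z^{\mathrm T}v)^2d\pi\ge1-\gamma/8$. Let $\mathcal G$ be the event that
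$$(1-\gamma)I\preceq X^{\mathrm T}X\preceq2I,\qquad\frac1s\sum_{v_j\in A_z}(z^{\mathrm T}v_j)^2\ge1-\frac\gamma4\ \text{ for all $z$ in the net}.$$
It holds w.h.p. by (17) and Bernstein's inequality, because $K=o(s)$.

On $\mathcal G$, the condition $C(V)\not\succeq B$ implies $\|P_V^\perp Xz\|^2\le1-3\gamma/4$ for some $z$ in the net. Apply Lemma 2.1 with $\zeta=\gamma/2$ and $d=\max(T,2s)=o(sL)$. It gives $p\le e^{O(K)-c_1sL}$, while the prefactor in (5) is $e^{o(sL)}$.

Thus $C(\mathbb R^{\hat S})\succeq B$ w.h.p. The first diagonal entry of this inequality reads $|S\setminus\hat S|\ge(1-\gamma)s$. Since $|S|/s\to1$ and $\gamma$ is arbitrarily small, the claim follows. ∎

For example, if $s=n^\theta$ with $0<\theta<1$ and $\kappa m\le n^{O(1)}$, the second claim covers every $T=o(\min(m,s/K))$.

When all the ratios $mq_k/s$ are large, the threshold is $m\sim2sL/\sum_kq_k$. When they are all small, it is $m\sim2s(L/\sum_kq_k^2)^{1/2}$, which can be far below $s$. The same weights are optimal throughout.

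## 8 The optimal weights of SOMP-NS

### 8.1 Threshold for fixed weights

Let $K$, $\Sigma$ and $\pi$ be fixed again, with $\pi$ supported on $\{-1,1\}^K$. For $Q=\operatorname{diag}(q)$, define
$$\beta(q)=\max_{u\in\{-1,1\}^K}\frac{u^{\mathrm T}QC_\pi Qu}{\|q\|_1^2}.$$

**Theorem 4 (The threshold of SOMP-NS).** *Assume $\log s=o(\log n)$ and $m/(2s\log n)\to\beta\in(0,\infty)$. If $\beta>\beta(q)$, then w.h.p. SOMP-NS recovers $S$ in $|S|$ iterations. If $\beta<\beta(q)$, then w.h.p. its first atom is wrong.*

*Proof.* Following [21], run the algorithm with its choices restricted to $S$. Given $X$, its residuals are independent of the wrong atoms. The true run coincides with this one as long as no wrong atom has the largest score.

The score of a wrong atom is $\max_u\phi_j^{\mathrm T}RQu$. We have
$$\max_u\|RQu\|^2\le\max_u\|YQu\|^2=(1+o(1))\,m\beta(q)\|q\|_1^2.$$
A union bound over $2^Kn|S|=n^{1+o(1)}$ conditionally Gaussian variables bounds all wrong scores by
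$$(1+o(1))\|q\|_1\sqrt{2m\beta(q)\log n}.\tag{18}$$
This value is attained at the first iteration. Indeed, for the maximizing $u$, the variables $\phi_j^{\mathrm T}YQu$ with $j\notin S$ are conditionally i.i.d.

For the correct atoms, let $M=S\setminus S_t$. Then $\Phi_M^{\mathrm T}R/m=GX_M^\circ$, where $G$ is a Schur complement of $\Phi_S^{\mathrm T}\Phi_S/m$. Thus $\|G-I\|=o(1)$, uniformly in $t$. As in (14), the rows of $X^\circ-X$ have norm $O(\sqrt{(\log s)/m})=o(s^{-1/2})$. Hence
$$\|\Phi_M^{\mathrm T}R/m-X_M\|_{\mathrm F}=o\big(\sqrt{|M|/s}\big),$$
and some atom of $M$ has score
$$(1+o(1))\|q\|_1m/\sqrt s.\tag{19}$$
At the first iteration, every correct atom has this score, since $Y^{\mathrm T}\phi_j=\|\phi_j\|^2v_j/\sqrt s+O(\sqrt{m\log s})$ uniformly over $S$.

The ratio of (19) to (18) tends to $\sqrt{\beta/\beta(q)}$, which proves both claims. ∎

### 8.2 Particular signal models

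**Corollary 4.1 (Optimal weights).** *Let $\Sigma=\operatorname{diag}(\sigma_k^2)$.*

1. *If $\pi$ is uniform on $\{\mathbf 1,-\mathbf 1\}$, then $\beta(q)$ is minimized by $q_k\propto1/\sigma_k^2$. The minimum is $1+(\sum_k\sigma_k^{-2})^{-1}$.*
2. *If $\pi$ is uniform on $\{-1,1\}^K$, then $\beta(q)$ is minimized by $q_k\propto1/(1+\sigma_k^2)$. The minimum is $(\sum_k(1+\sigma_k^2)^{-1})^{-1}$.*

*In both cases the minimum equals $\beta^*$. When $\log s=o(\log n)$, SOMP-NS with these weights therefore attains the threshold $m^*$ of Theorem 2.*

*Proof.* In the two cases, $C_\pi$ equals $\Sigma+\mathbf 1\mathbf 1^{\mathrm T}$ and $\Sigma+I$. The corresponding values of $\beta(q)$ are
$$1+\frac{\sum_kq_k^2\sigma_k^2}{\|q\|_1^2}\qquad\text{and}\qquad\frac{\sum_kq_k^2(1+\sigma_k^2)}{\|q\|_1^2}.$$
The Cauchy–Schwarz inequality gives the minimizers. Each minimum equals $1/(v^{\mathrm T}C_\pi^{-1}v)$, which is constant on $\operatorname{supp}\pi$. Since $C_A\preceq C_\pi$, this constant is $\beta^*$. Finally, $\beta^*\ge1/\lambda$ gives $m^*\sim2\beta^*s\log n$. ∎

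These are sign patterns 1 and 2 of [1]. There, the atoms have unit norm and the signal power per measurement is $|S|\mu_X^2/m$ instead of one. The weights for independent signs become
$$q_k\propto\frac1{\sigma_k^2+|S|\mu_X^2/m}.$$
The undetected atoms act as additional noise. With identical signals, this noise is common to all measurement vectors, and no weighting can reduce it. With independent signs, it averages out best under equal weights.

In Configurations 4 to 6 of [1], the added term equals $0.25$, $1.12$ and $1.87$, while $\sigma_1^2+\sigma_2^2=1$. The formula thus accounts for the drift towards equal weights reported there, and for its absence under sign pattern 1.

Fixed weights do not suffice for every signal model. Let $K\ge3$, $\Sigma=\sigma^2I$ and $v=\pm(\mathbf 1-2e_k)$, where $e_k$ is a uniformly chosen coordinate vector. Jensen's inequality gives $\beta(q)\ge(1-2/K)^2$ for all $q$. The vectors $\mathbf 1-2e_k$ form a basis, so $\beta^*\to1/K$ as $\sigma\to0$. For large $K$, SOMP-RS then needs about $K$ times fewer measurements than SOMP-NS with any weights.

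## 9 Future work

Theorem 3 concerns recovery of all but $o(s)$ atoms. The threshold for exact recovery with growing $K$ is not determined here. The lower bounds rely on Gaussian dictionaries, and their extension to structured dictionaries remains to be done. Finite-size corrections to the optimal weights would also be useful in practice.

## 10 Conclusion

For fixed $K$ and any noise covariance, we have found the sharp threshold for exact joint support recovery by algorithms with at most $cm$ matrix-vector products. Weighting by the residual attains it without knowledge of the noise. For independent signs, the optimal weight of a measurement vector is the inverse of its noise-plus-interference power, both for fixed and for growing $K$.
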